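# Power-Law Guidance on Gaussian Mixtures: A Worst-Case Curse of Dimensionality and Its Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-law classifier-free guidance (CFG) multiplies the guidance weight by the $\alpha$-th power of the norm of the score difference. On a mixture of two Gaussians it shares the high-dimensional accuracy of linear CFG ($\alpha=0$). We ask whether it is as safe as linear CFG when a class has many modes.

We consider the stochastic sampler with exact scores and fixed guidance parameters. The data are finite mixtures of unit-variance Gaussians in $\mathbb R^d$, with centres of norm at most $\sqrt d$ and two equally likely classes. For $\alpha=0$, the worst-case KL divergence between generated and true mode weights is known to be bounded. We prove that it is $d^{\alpha/(2+2\alpha)}$ up to logarithmic factors for every $\alpha>0$, and of order $(\log d)^{|\alpha|/(2+\alpha)}$ for $-1<\alpha<0$. Linear CFG is therefore the only power law with a dimension-free guarantee.

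For each $\alpha\ne0$ we construct mixtures, with nearly identical classes, on which linear CFG is asymptotically exact while power-law CFG collapses onto a set of vanishing target probability. For $\alpha>0$ our examples have exponentially many modes, and the collapse also occurs with asymptotically separable classes.

## 1 Introduction

Classifier-free guidance (Ho and Salimans, 2022) adds to the conditional score a multiple $\omega$ of the difference between the conditional and unconditional scores. The guided sampler no longer targets the conditional law.

Pavasovic, Verbeek, Biroli and Mézard (2025) found that, for two well-separated Gaussians, this distortion disappears in high dimension. Guidance ends once the class is chosen, and the rest of the trajectory forgets it. They noted that this "blessing of dimensionality" survives when $\omega$ is replaced by a function $\phi(r)$ of the norm $r$ of the score difference, provided $r\phi(r)\to0$ at zero. They proposed $\phi(r)=\omega r^\alpha$ with $\alpha>-1$, and reported gains in fidelity and diversity for $\alpha$ near $0.9$.

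In that model each class has one mode, so guidance has no modes to lose. This raises a question. *How far can power-law guidance move the weights of the modes within a class, and can it fail on data where linear CFG is exact?*

We answer it for the stochastic sampler with exact scores, on mixtures of unit-variance Gaussians with centres in the ball of radius $\sqrt d$. We make two contributions.

**(1)** We bound the distortion of the mode weights under a general non-linear guidance. For $\alpha>0$ the bound is $O(d^{\alpha/(2+2\alpha)})$, whereas the existing theory of bounded weights gives $O(d^{\alpha/2})$. We also treat $\alpha<0$, where the weight is unbounded and that theory does not apply.

**(2)** We show that these bounds are attained with two equally likely classes, up to logarithms for $\alpha>0$ and up to constants for $\alpha<0$. In the extremal examples linear CFG converges to the target, while power-law CFG becomes singular to it.

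## 2 Related work

**Guidance on Gaussian mixtures.** Chidambaram et al. (2024) and Wu et al. (2024) analyse how linear CFG shifts and concentrates its output. Jin et al. (2025) and Pfrommer et al. (2026) study its effect on multimodal classes, with a single Gaussian as the unconditional model. Ventura et al. (2026) argue by mean-field methods that distortions persist when the number of classes is exponential in $d$. Our examples have only two classes, and the unbounded distortion is caused by the non-linearity.

**General guarantees.** The closest work is Azangulov et al. (2025); see also Li and Jiao (2025). Azangulov et al. derive identity (3) below for state-dependent weights. They deduce a KL bound of order $W\log(1/\pi)$ when the weight lies in $[0,W]$ and the class has probability $\pi$. The likelihood-ratio formula behind (5) appears in Xu et al. (2026, Proposition 4.2) and is related to the Feynman–Kac weights of Skreta et al. (2025). Our statements about $\alpha=0$ follow from these works. We know of no earlier lower bound on the worst-case distortion of power-law guidance.

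**Statistical physics and stochastic tools.** Our main construction uses the collapse transition of Biroli et al. (2024), at which a trajectory commits to one of exponentially many random centres. This is the condensation transition of Derrida's random energy model, and the decoding threshold of Shannon's random Gaussian codes. Our time change is the usual one from Eldan's stochastic localization (see Montanari, 2023).

## 3 Background and high-level discussion

### 3.1 General setup

Put $R=\sqrt d$. A *mixture* is a random pair $(M,\ell)$ with finitely many values, consisting of a centre $M\in\mathbb R^d$ with $|M|\le R$ and a label $\ell$. The data point is $X=M+\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $(M,\ell)$.

The target class $c$ has probability $\pi>0$, and $P_c$ is the law of $X$ given $\ell=c$. A mixture is *balanced* if it has two equally likely labels $\pm$. The target is then $+$.

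Let $S_t(x)$ and $S_t(x,c)$ be the exact scores for the forward process $dx=-x\,dt+\sqrt2\,dB$. The guided backward process starts from noise at $t=\infty$. With $d\tau=-dt$, it follows

$$
dx=\Big(x+2S_t(x,c)+2\phi(r)\,[S_t(x,c)-S_t(x)]\Big)d\tau+\sqrt2\,dB,
\qquad r=|S_t(x,c)-S_t(x)|.
$$

We assume that $\phi\ge0$ is measurable and that $r\phi(r)=O(r^a)$ on bounded intervals for some $a>0$. The guidance term is zero when $r=0$. We write $Q$ for the law of the output.

The true and generated *mode weights* are

$$
p(m)=\mathbb P(M=m\mid c),\qquad q(m)=\int \mathbb P(M=m\mid X=x,c)\,Q(dx).
$$

The *mode distortion* is $D=\mathrm{KL}(q\|p)$. By data processing, $D\le\mathrm{KL}(Q\|P_c)$.

Constants $C,\kappa>0$ may depend on $\alpha$ and $\omega$ and may change from line to line.

### 3.2 Connecting the score difference to the loss of modes

This subsection is heuristic. A guidance weight $w$ prevents the posterior probability of the class from falling by much more than a fraction $1/w$. Under a power law the data determine $w$, and they can make it large.

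At a collapse transition, posterior probabilities have gradients of order $\sqrt d$. Suppose that committing to some group of modes would lower the class probability by $\varepsilon$. The score difference is then about $\varepsilon\sqrt d$, and the weight is about $(\varepsilon\sqrt d)^\alpha$. Guidance blocks the commitment when

$$\varepsilon\,(\varepsilon\sqrt d)^\alpha\gg1 .$$

Each rejected group raises the class probability by about $\varepsilon$. There is thus room for $1/\varepsilon\approx d^{\alpha/(2+2\alpha)}$ rejections, each of which can discard half of the remaining mass.

For $\alpha<0$ it is small score differences that receive large weights. Their effects add up over the roughly $\log d$ available noise scales. This leads to three results for balanced mixtures.

**Result I.** Linear CFG has bounded mode distortion.

**Result II.** A positive exponent allows polynomial growth in $d$, with exponent $\alpha/(2+2\alpha)$.

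**Result III.** A negative exponent allows growth as a power of $\log d$.

## 4 Power-law guidance in high dimension

### 4.1 Theoretical framework

Set $s=e^{-2t}\in[0,1]$ and $Y_s=e^{-t}x$. Define

$$
F(s,y)=\mathbb E\,e^{M\cdot y-s|M|^2/2},\qquad
F_c(s,y)=\mathbb E\big[e^{M\cdot y-s|M|^2/2}\mid c\big].
$$

The posterior at $(s,y)$ is the law of $(M,\ell)$ reweighted by this exponential. The posterior probability of the class is $h=\pi F_c/F$, and we put $b=\nabla\log h$. The score difference equals $\sqrt s\,b$, and the guided process becomes

$$
dY=(\nabla\log F_c+wb)\,ds+dB,\qquad w=\phi(\sqrt s\,|b|),\qquad Y_0=0. \tag{1}
$$

Its output is $Y_1$. The drift is bounded by a deterministic square-integrable function of $s$, so Girsanov's theorem gives a unique weak solution.

Let $g(s,y)$ be the posterior mean of a function of $(M,\ell)$, and let $g_c$ be its posterior mean given $\ell=c$. These are martingales along the unconditional and conditional processes respectively. Along (1) we therefore have

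$$
dg=\nabla g\cdot\big((1+w)b\,ds+dB\big),\qquad dg_c=\nabla g_c\cdot(wb\,ds+dB). \tag{2}
$$

If the function is non-negative, then $|\nabla g|\le2Rg$ and $|\nabla g_c|\le 2Rg_c$, because each logarithmic gradient is a difference of two averages of centres. In particular $|b|\le2R$.

Taking $g=h$ gives the identity of Azangulov et al.:

$$
d\log h=(\tfrac12+w)|b|^2ds+b\cdot dB. \tag{3}
$$

Since $h$ starts at $\pi$ and never exceeds $1$,

$$
\mathbb E\int_0^1(\tfrac12+w)|b|^2ds\le\log\frac1\pi. \tag{4}
$$

For linear CFG, (3) shows that the Girsanov density relative to the conditional process is $(h/\pi)^\omega\exp\big(-\tfrac{\omega(1+\omega)}2\int|b|^2ds\big)$. Hence

$$
\frac{dQ}{dP_c}\le\Big(\frac{h(1,\cdot)}{\pi}\Big)^{\omega}\le\pi^{-\omega}\qquad(\alpha=0). \tag{5}
$$

### 4.2 Key findings: worst-case distortion

Let $D^*(d)$ be the supremum of $D$ over balanced mixtures in $\mathbb R^d$, for $\phi(r)=\omega r^\alpha$.

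**Theorem 1.** *Fix $\omega>0$ and $\alpha>-1$. For all sufficiently large $d$:*

1. *If $\alpha=0$, then $D^*(d)\le\frac{\omega^2}{1+2\omega}\log2$.*
2. *If $\alpha>0$, then*
$$d^{\frac{\alpha}{2+2\alpha}}(\log d)^{-C}\le D^*(d)\le (2\log 2)\,\omega^{\frac1{1+\alpha}}\,d^{\frac{\alpha}{2+2\alpha}}.$$
3. *If $\alpha<0$, then*
$$\kappa(\log d)^{\frac{|\alpha|}{2+\alpha}}\le D^*(d)\le C(\log d)^{\frac{|\alpha|}{2+\alpha}}.$$

Part 1 is known. It follows from (4) and the Girsanov bound

$$
\mathrm{KL}(Q\|P_c)\le\tfrac12\,\mathbb E\int_0^1w^2|b|^2ds. \tag{6}
$$

The other upper bounds are proved in Section 5, and the lower bounds in the appendices.

### 4.3 Key findings: collapse where linear CFG is exact

**Theorem 2.** *Fix $\omega>0$ and $\alpha>-1$ with $\alpha\neq0$. Let $\Lambda_d$ be the corresponding lower bound in Theorem 1. There are balanced mixtures in $\mathbb R^d$ and sets $\mathcal A_d$ such that, as $d\to\infty$:*

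*(a) power-law CFG satisfies $Q(\mathcal A_d)\to1$, while $P_+(\mathcal A_d)\le e^{-\Lambda_d}$;*

*(b) $\mathrm{TV}(P_+,P_-)\to0$, and linear CFG of any fixed non-negative strength converges to $P_+$ in KL divergence.*

*For $\alpha>0$, (a) also holds for a second sequence of balanced mixtures. In that sequence $\mathrm{TV}(P_+,P_-)\to1$, and distinct centres are at distance at least $\sqrt d/6$.*

The second claim in (b) follows from the first. Indeed, $h(1,X)\to\frac12$ in $P_+$-probability, and (5) bounds the KL divergence by $\omega\,\mathbb E_{P_+}[(2h)^\omega\log_+(2h)]\to0$.

For the second sequence, (5) shows that linear CFG gives $\mathcal A_d$ probability at most $2^\omega e^{-\Lambda_d}$.

## 5 Upper bounds for generalized guidance

### 5.1 Non-linear guidance

The bound (6) charges the square of the guidance drift. Posterior mode weights, however, are $2R$-Lipschitz on the logarithmic scale. This lets us charge a large drift only for its length.

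**Theorem 3.** *Suppose $\phi(r)\le W$ for $0<r\le r_0$. For every mixture,*

$$
D\le\max\Big\{\frac W2,\frac{2\sqrt d}{r_0}\Big\}\log\frac1\pi .
$$

*The output can also be coupled with a variable $X'$ such that $\mathbb E|Y_1-X'|\le r_0^{-1}\log(1/\pi)$ and $\mathrm{KL}(\mathrm{law}(X')\|P_c)$ obeys the same bound as $D$.*

*Proof.* Split $wb=v'+v''$, where $v'$ is the part with $\sqrt s|b|\le r_0$. Then $|v'|^2\le Ww|b|^2$ and $|v''|\le w|b|^2/r_0$. By (4), the quantity

$$
J=\mathbb E\int_0^1\big(\tfrac12|v'|^2+2R|v''|\big)ds
$$

is at most the claimed bound.

Let $g_c$ be the posterior mean of $q(M)/p(M)$ given $c$, and let $a=\nabla\log g_c$. Then $g_c(0,0)=1$ and $|a|\le2R$. Jensen's inequality and (2) give

$$
D\le\mathbb E\log g_c(1,Y_1)=\mathbb E\int_0^1\big(a\cdot v'-\tfrac12|a|^2+a\cdot v''\big)ds\le J.
$$

For the second claim take $X'=Y_1-\int_0^1v''ds$. The bound on $\mathbb E|Y_1-X'|$ follows from (4).

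We use Föllmer's inequality (Lehec, 2013): for any adapted drift $v$, the law of $B_1+\int_0^1v\,ds$ has relative entropy at most $\frac12\mathbb E\int_0^1|v|^2ds$ with respect to $\mathcal N(0,I)$.

The density of $P_c$ with respect to $\mathcal N(0,I)$ is $F_c(1,\cdot)$, and $\bar m=\nabla\log F_c$ has norm at most $R$. Itô's formula gives $\mathbb E\log F_c(1,Y_1)=\mathbb E\int_0^1(\frac12|\bar m|^2+\bar m\cdot wb)\,ds$. Therefore

$$
\mathrm{KL}(\mathrm{law}(X')\|P_c)\le\tfrac12\mathbb E\!\int_0^1|\bar m+v'|^2ds-\mathbb E\log F_c(1,Y_1)+R\,\mathbb E\!\int_0^1|v''|\,ds\le J.\qquad\square
$$

### 5.2 Power-law guidance

**Positive exponents.** Take $r_0=(R/\omega)^{1/(1+\alpha)}$ and $W=\omega r_0^\alpha=R/r_0$. This proves the upper bound in Theorem 1(2). For balanced mixtures, the same bound holds for the full output law after the samples are moved by an expected Euclidean distance $O(d^{-1/(2+2\alpha)})$.

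**Negative exponents.** Put $\beta=-\alpha$ and $r=\sqrt s|b|$. Then (6) and (4) give

$$
\mathrm{KL}(Q\|P_c)\le\frac{\omega^2}2\,\mathbb E\int_0^1r^{2-2\beta}\frac{ds}s,\qquad
\omega\,\mathbb E\int_0^1r^{2-\beta}\frac{ds}s\le\log\frac1\pi .
$$

Since $r\le2\sqrt{sd}$, the interval $[0,1/d]$ contributes $O(1)$ to the first integral. By Hölder's inequality, $[1/d,1]$ contributes at most

$$(\log d)^{\frac\beta{2-\beta}}\Big(\omega^{-1}\log\frac1\pi\Big)^{\frac{2-2\beta}{2-\beta}}.$$

This proves the upper bound in Theorem 1(3), for the full output law as well.

## 6 Conclusion

Linear and power-law guidance behave alike on two Gaussians, but their worst cases on multimodal classes differ. At fixed strength, every non-zero exponent permits a distortion that grows with the dimension. Capping the weight at $W$ removes the effect, since (4) and (6) then bound the divergence by $\frac W2\log(1/\pi)$.

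**Limitations and future work.** The results are asymptotic worst-case statements for exact scores and the stochastic sampler. Our constants are poor, and we do not claim that the collapse occurs in current image models. Nothing here contradicts the two-Gaussian analysis or the experiments of Pavasovic et al.

For $\alpha>0$, the matching upper bound concerns mode weights or slightly displaced samples. For the KL divergence of the undisplaced output, our results leave the exponent between $\alpha/(2+2\alpha)$ and $\alpha/2$. We do not treat deterministic samplers.

## References

- I. Azangulov, P. Potaptchik, Q. Li, E. Aamari, G. Deligiannidis, J. Rousseau (2025). Adaptive diffusion guidance via stochastic optimal control. arXiv:2505.19367.
- G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications* 15.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu (2024). What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.
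- J. Ho, T. Salimans (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- C. Jin et al. (2025). Stage-wise dynamics of classifier-free guidance in diffusion models. arXiv:2509.22007.
- J. Lehec (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- G. Li, Y. Jiao (2025). Provable efficiency of guidance in diffusion models for general data distribution. arXiv:2505.01382.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- K. Lehman Pavasovic, J. Verbeek, G. Biroli, M. Mézard (2025). Classifier-free guidance: from high-dimensional analysis to generalized guidance forms. arXiv:2502.07849.
- D. Pfrommer, C. Yuan, F. Permenter, A. Jadbabaie (2026). Understanding mode collapse in diffusion models under classifier-free guidance. arXiv:2611.33719.
- M. Skreta et al. (2025). Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. ICML.
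- E. Ventura, B. Achilli, L. Ambrogioni, C. Lucibello (2026). Emergence of distortions in high-dimensional guided diffusion models. arXiv:2602.00716.
- Y. Wu, M. Chen, Z. Li, M. Wang, Y. Wei (2024). Theoretical insights for diffusion guidance: a case study for Gaussian mixture models. arXiv:2403.01639.
- Y. Xu et al. (2026). Classifier-free guidance by direct conditional denoising regression and its guidance scale. arXiv:2612.34374.

---

# Appendix

The two appendices prove Theorem 2 and the lower bounds of Theorem 1.

- Appendix A treats $\alpha>0$.
- Appendix B treats $\alpha<0$.

Throughout, $d$ is large. Both parts use the following consequence of data processing, valid for any set $E$ of centres with $p(E)>0$:

$$
D\ge q(E)\log\frac1{p(E)}-\log2. \tag{7}
$$

## A Positive exponents

Set

$$
L=\log^2d,\quad K=L^{3+\alpha},\quad\lambda=\frac R{K^2},\quad\varepsilon=\Big(\frac L{\lambda^\alpha}\Big)^{\frac1{1+\alpha}},\quad N=\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\quad\delta=\frac1{6+6\alpha}.
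$$

Then $N\ge d^{\alpha/(2+2\alpha)}(\log d)^{-C}$ and $R/N\ge d^{3\delta}$.

A quantity is *negligible* if it is $O(d^{-a})$ for every $a$, uniformly in the times and indices involved. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### A.1 One random code at a fixed point

Let $\nu=\mathcal N(0,I/4)$. With $\nu$ as the law of the centre, the posterior at $(s,y)$ is

$$\nu_{s,y}=\mathcal N\Big(\frac y{4+s},\frac I{4+s}\Big).$$

Put $\rho=d\nu_{s,y}/d\nu$ and $H(s)=\frac d2\log(1+s/4)$.

A *code with threshold* $s^*\in[\frac14,\frac34]$ consists of $n=\lceil e^{H(s^*)}\rceil$ independent samples $m_j\sim\nu$. Define

$$
z_j=\frac{\rho(m_j)}n,\qquad v_j=m_j-\frac y{4+s},\qquad Z(s,y)=\sum_jz_j .
$$

Then $\nabla Z=\sum_jz_jv_j$, and

$$
Z(s,y+\eta)=e^{-|\eta|^2/(8+2s)}\sum_jz_je^{v_j\cdot\eta}. \tag{8}
$$

Let $v,v'$ be independent $\mathcal N(0,I/(4+s))$ vectors. For non-negative $\psi$, a change of measure gives

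$$
\mathbb E\sum_jz_j\psi(v_j)=\mathbb E\psi(v),\qquad
\mathbb E\sum_{i\ne j}z_iz_j\psi(v_i,v_j)\le\mathbb E\psi(v,v'). \tag{9}
$$

Call $y$ *typical* at time $s$ if $|\Delta(s,y)|\le Rd^{2\delta}$, where

$$
\Delta(s,y)=\frac{|y|^2}{(4+s)^2}-\frac{sd}{4(4+s)} .
$$

Typical points satisfy $|y|\le2R$, and $|y|\le R$ when $s\le\frac12$. Call $y$ *flat* at time $s$ if $Z(s,y)\ge2$ and $|\nabla Z(s,y)|\le\lambda$.

**Lemma 4.** *Fix $s\in[0,1]$ and $y\in\mathbb R^d$. The following bounds hold over the draw of the code.*

*(a) If $y$ is typical and $s\le s^*-\frac1{8N}$, then $\mathbb E(|Z-1|+|\nabla Z|)\le e^{-\kappa R|s-s^*|}$.*

*(b) If $y$ is typical and $s\ge s^*+\frac1{8N}$, then $\mathbb E\min(Z,1)\le e^{-\kappa R|s-s^*|}$.*

*(c) If $|y|\le2R$, then $\mathbb P(Z\le4,\ |y\cdot\nabla Z|>Rd^\delta)\le e^{-\kappa d^\delta}$.*

*(d) The probability that a flat point lies within distance $\frac1{8\lambda}$ of $y$ is at most $e^{-\kappa K}$.*

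*Proof of (a) and (b).* Under $\nu_{s,y}$, write $m=y/(4+s)+\xi/\sqrt{4+s}$ with $\xi$ standard Gaussian. Then

$$
\log\rho(m)=H(s)+2\Delta(s,y)+\frac{4\,y\cdot\xi}{(4+s)^{3/2}}-\frac{s(|\xi|^2-d)}{2(4+s)} .
$$

If $\zeta$ is the sum of the last two terms, then $\mathbb Ee^{|\zeta|/R}\le C$.

Put $\log T=\frac12(H(s)+H(s^*))$. Since $H'\ge d/10$, we have $|\log T-H(s)|\ge d|s-s^*|/20$. Also $R|s-s^*|\ge d^{3\delta}/8$, which dominates $|\Delta|/R$. Hence

$$
\theta:=\nu_{s,y}\big(|\log\rho-H(s)|\ge|\log T-H(s)|\big)\le e^{-\kappa R|s-s^*|}.
$$

For (a), note that $\mathbb EZ=1$ and $\mathbb E\nabla Z=0$. Bound the terms with $\rho\le T$ by their variance and the others by their mean. This gives

$$
\mathbb E|Z-1|\le\sqrt{T/n}+2\theta,\qquad\mathbb E|\nabla Z|\le\sqrt{dT/n}+2\sqrt{d\theta}.
$$

For (b), the probability that some $\rho(m_j)$ exceeds $T$ is at most $n/T$. The terms with $\rho\le T$ have total mean at most $\theta$. So $\mathbb E\min(Z,1)\le n/T+\theta$.

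In each case the relevant ratio, $T/n$ or $n/T$, is at most $2e^{-d|s-s^*|/20}$.

*Proof of (c).* Put $x_j=|y\cdot v_j|/R$. By (9), $\mathbb E\sum z_je^{x_j}\le C$. Use $x\le a+e^{x-a}$ with $a=d^\delta/8$. On $\{Z\le4\}$ this gives

$$|y\cdot\nabla Z|/R\le d^\delta/2+e^{-a}\sum_j z_je^{x_j},$$

and Markov's inequality concludes.

*Proof of (d).* Call $j$ *heavy* if $z_j>1/K$, and *light* otherwise. With probability at least $1-e^{-\kappa K}$, all of the following hold:

- there are at most $3K$ heavy indices;
- $\sum_{\text{light}}z_j\le1.1$;
- $\sum_jz_j\exp\big(\big|(4+s)|v_j|^2-d\big|/R\big)\le e^K$;
- $\sum_{i\ne j}z_iz_j\exp(|v_i\cdot v_j|/R)\le e^K$.

The first two are Chernoff bounds. The heavy count is binomial with mean at most $K$, and the light sum has independent terms in $[0,1/K]$ with total mean at most $1$. The last two follow from (9) and Markov's inequality.

On this event $Z\le e^K$. Moreover, heavy indices satisfy $d/6\le|v_j|^2\le d/3$, and distinct heavy indices satisfy $|v_i\cdot v_j|\le2KR$. Put

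$$
\eta=-\frac{14K}d\sum_{i\text{ heavy}}v_i .
$$

Then $|\eta|^2\le CK^3/d$, so $|\eta|\le\frac1{8\lambda}$. We claim that $Z(s,y+\eta)\le1.3$. This is clear if no index is heavy, so assume some index is.

For heavy $j$,

$$v_j\cdot\eta\le-\frac{14K}d\Big(\frac d6-6K^2R\Big)\le-2K.$$

The heavy terms therefore contribute at most $e^{-K}$ to (8).

For light $j$, put $x_j=\max_{i\text{ heavy}}|v_i\cdot v_j|/R$, and let $\chi=42K^2/R$. Then $v_j\cdot\eta\le\chi x_j$. The fourth bound gives $\sum_{\text{light}}z_je^{x_j}\le Ke^K$. By Hölder's inequality the light terms contribute at most $1.1^{1-\chi}(Ke^K)^\chi\le1.2$. This proves the claim.

Now suppose that $y'$ is flat and $|y'-y|\le\frac1{8\lambda}$. Then $\eta'=y+\eta-y'$ has norm at most $\frac1{4\lambda}$. Apply (8) at $y'$ and use $e^x\ge1+x$:

$$Z(s,y+\eta)\ge e^{-|\eta'|^2/8}\big(2-\tfrac14\big)>1.3 .$$

This contradicts the claim. $\square$

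### A.2 The mixture

Let $s_k=\frac14+\frac k{4N}$. Draw independent codes $k=1,\dots,N+1$ with thresholds $s_k-\frac1{8N}$, and write $Z_k$ for their functions. Put

$$
\mu_k=2^{-k},\quad h_k=\tfrac12+(k-2)\varepsilon\quad(k\le N),\qquad
\mu_{N+1}=2^{-N},\quad h_{N+1}=\tfrac12+N\varepsilon .
$$

To draw $(M,\ell)$, choose code $k$ with probability $\mu_k$, take $M$ uniformly from it, and set $\ell=+$ with probability $h_k$.

All $h_k$ lie in $[\frac14,\frac34]$. Backward induction gives, for $0\le k\le N$,

$$
\sum_{j>k}\mu_j=2^{-k},\qquad\sum_{j>k}\mu_jh_j=2^{-k}\big(\tfrac12+k\varepsilon\big). \tag{10}
$$

In particular the labels are equally likely. Also

$$\mathrm{TV}(P_+,P_-)\le2\sum_k\mu_k|h_k-\tfrac12|=O(\varepsilon),$$

as Theorem 2(b) requires.

Let $\mathcal B$ be the event that all codewords have norm at most $R$ and mutual distances at least $R/4$. There are at most $e^{0.12d}$ codewords. Since $\mathbb P(\chi_d^2>4d)\le e^{-0.8d}$ and $\mathbb P(\chi^2_d<d/8)\le e^{-0.6d}$, the event $\mathcal B$ holds w.o.p.

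Put $U=\sum\mu_kZ_k$ and $V=\sum\mu_kh_kZ_k$. Then $h=V/U$, and the drift in (1) is

$$
\frac y{4+s}+\nabla\log V+\omega s^{\alpha/2}|b|^\alpha b,\qquad b=\nabla\log(V/U). \tag{11}
$$

### A.3 An auxiliary process that sees one code at a time

For $1\le k\le N$, call $[s_{k-1},s_k)$ *stage $k$*. In this stage write $Z=Z_k$. In (11), replace $Z_j$ by $0$ for $j<k$ and by $1$ for $j>k$. By (10), this replaces $2^kU$ by $1+Z$ and $h$ by

$$\tilde h=h_k+\frac{2\varepsilon}{1+Z}.$$

The drift becomes $\frac y{4+s}+(G_0-G)\nabla Z$, where

$$
G_0=\frac{h_k}{\tilde h(1+Z)}\in(0,1],\qquad
G=\omega s^{\alpha/2}\Big(\frac{2\varepsilon}{\tilde h(1+Z)^2}\Big)^{1+\alpha}|\nabla Z|^\alpha .
$$

By the choice of $\varepsilon$,

$$
\kappa L\big(|\nabla Z|/\lambda\big)^\alpha\le G\le CL\big(|\nabla Z|/\lambda\big)^\alpha\qquad\text{when }Z\le4. \tag{12}
$$

Along a path $Y$, put $\mathcal E_s=\int_{s_{k-1}}^s(1+G)|\nabla Z|^2ds'$. Let $\tau_k$ be the first time in stage $k$ at which

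$$
Z\ge4,\qquad|Y|\ge2R,\qquad|\nabla Z|\ge8R,\qquad\text{or}\qquad\mathcal E\ge L,
$$

with $\tau_k=s_k$ if there is no such time. Set $u=(G_0-G)\nabla Z$ on each $[s_{k-1},\tau_k)$, and $u=0$ elsewhere. By (12), $\int|u|^2ds\le CL^2K^{2\alpha}$ over each stage.

The auxiliary process is

$$
dY=\Big(\frac Y{4+s}+u\Big)ds+dB,\qquad Y_0=0,\qquad 0\le s\le\tfrac12 .
$$

We construct its joint law $\tilde{\mathbb Q}$ with the codes by Girsanov's theorem. The reference process has $u=0$ and is independent of the codes, which are included in the initial $\sigma$-field.

Each $Z_k(s,Y_s)$ is a martingale for the reference process. So under $\tilde{\mathbb Q}$, on $[s_{k-1},\tau_k)$,

$$
dZ=(G_0-G)|\nabla Z|^2ds+\nabla Z\cdot dB. \tag{13}
$$

**Lemma 5.** *(a) For every $k$, every $s\le\frac12$ and every measurable set $E$,*

$$
\tilde{\mathbb Q}\big((\text{code }k,Y_s)\in E\big)\le e^{CL^2K^{2\alpha}}\sup_y\mathbb P\big((\text{code }k,y)\in E\big)^{1/2}.
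$$

*(b) For each $s$ in stage $k$, $\tilde{\mathbb Q}(Y_s\text{ is flat for code }k)\le e^{-\kappa K}$.*

*Proof.* Suppose $\mathbb Q'$ is obtained from $\tilde{\mathbb Q}$ by deleting a part of the drift whose squared norm integrates to at most $\Gamma$. Then $d\tilde{\mathbb Q}/d\mathbb Q'$ has second moment at most $e^\Gamma$. By Cauchy–Schwarz, $\tilde{\mathbb Q}(\cdot)\le e^{\Gamma/2}\mathbb Q'(\cdot)^{1/2}$.

For (a), delete $u$ in stage $k$, or delete nothing if $k=N+1$. No other stage uses code $k$, so under $\mathbb Q'$ the path is independent of that code.

For (b), write $u=u'+u''$ in stage $k$, where $u'$ is the part with $|\nabla Z|\le10L\lambda$. Since $\mathcal E_{\tau_k}\le L$, we have

$$
\int|u'|^2ds\le CL^{2+\alpha},\qquad\int|u''|\,ds\le\frac1{10\lambda}.
$$

Delete only $u'$, and put

$$Y'_s=Y_s-(4+s)\int_{s_{k-1}}^s\frac{u''}{4+s'}\,ds' .$$

Then $|Y_s-Y_s'|\le\frac1{8\lambda}$. Under $\mathbb Q'$ we have $dY'=\frac{Y'}{4+s}ds+dB'$ for a Brownian motion $B'$. The starting point $Y_{s_{k-1}}$ is independent of code $k$, and therefore so is $Y'_s$.

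Lemma 4(d) now gives $\mathbb Q'(Y_s\text{ is flat})\le e^{-\kappa K}$. Since $L^{2+\alpha}=o(K)$, the claim follows. $\square$

The exponent in Lemma 5(a) is polylogarithmic. That part therefore transfers Lemma 4(a)–(c), whose exponents are powers of $d$, to the random point $Y_s$.

**Lemma 6.** *Under $\tilde{\mathbb Q}$, w.o.p., $Y_s$ is typical for all $s\le\frac12$ and $\tau_k=s_k$ for all $k\le N$.*

*Proof.* **Typicality.** Itô's formula gives

$$d\Delta(s,Y_s)=\frac{2\,Y\cdot(u\,ds+dB)}{(4+s)^2}.$$

Stop when $|Y|=2R$. The martingale part has quadratic variation at most $d$, so w.o.p. its absolute value stays below $Rd^\delta$.

In stage $k$ before $\tau_k$, we have $|Y\cdot u|\le CLK^{2\alpha}|Y\cdot\nabla Z|$ and $|Y\cdot\nabla Z|\le16d$. By Lemmas 4(c) and 5(a), for each $s$ the event $\{s<\tau_k,\ |Y\cdot\nabla Z|>Rd^\delta\}$ has negligible probability. Fubini's theorem and Markov's inequality then give $\int|Y\cdot u|\,ds\le CLK^{2\alpha}Rd^\delta$ w.o.p.

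So w.o.p. the stopped path is typical throughout. It then has norm at most $R$ and is never stopped.

**The initial value and the gradient.** By Lemmas 4(a) and 5(a), w.o.p. $Z\le2$ at the start of every stage. On $\mathcal B$, when $|Y|\le2R$ and $Z\le4$, we have $|\nabla Z|\le\frac32RZ<8R$. It remains to exclude $\mathcal E=L$ and $Z=4$.

**The energy.** By (13),

$$
de^{-4Z}=e^{-4Z}(8-4G_0+4G)|\nabla Z|^2ds+d\mathcal M,
$$

where $\mathcal M$ is a martingale with quadratic variation at most $16L$ at time $\tau_k$. Hence $4e^{-16}\mathcal E_{\tau_k}\le1+|\mathcal M_{\tau_k}|$. The exponential martingale inequality gives $\tilde{\mathbb Q}(\mathcal E_{\tau_k}=L)\le2e^{-\kappa L}$, which is negligible.

**The barrier.** By (12), we can choose $\gamma=\kappa L$ so that $G\ge1+\gamma/2$ whenever $Z\le 4$ and $|\nabla Z|\ge\lambda$. The drift of $e^{\gamma Z}$ is

$$\gamma e^{\gamma Z}(G_0-G+\gamma/2)|\nabla Z|^2 .$$

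It is non-positive when $|\nabla Z|\ge\lambda$. Otherwise it is at most $\gamma^2\lambda^2e^{\gamma Z}$, and either $Z\le2$ or the point is flat. Lemma 5(b) gives

$$
e^{4\gamma}\,\tilde{\mathbb Q}\big(Z\le2\text{ at }s_{k-1},\ Z=4\text{ at }\tau_k\big)\le e^{2\gamma}+\gamma^2\lambda^2\big(e^{2\gamma}+e^{4\gamma}e^{-\kappa K}\big).
$$

This probability is therefore negligible. A union bound over the stages finishes the proof. $\square$

### A.4 The guided process

**Comparison up to time $\frac12$.** Fix $s$ in stage $k$. Its distance from the threshold of code $j\ne k$ is at least $|j-k|/(8N)$. Combine Lemma 4(a) and (b) with Markov's inequality and Lemmas 5(a) and 6. Under $\tilde{\mathbb Q}$, w.o.p.,

$$
|Z_j-1|+|\nabla Z_j|\le e^{-\kappa d^{3\delta}}\quad(j>k),\qquad
Z_j\le e^{-\kappa(k-j)d^{3\delta}}\quad(j<k). \tag{14}
$$

On $\mathcal B$ we also have $|\nabla Z_j|\le2RZ_j$ at typical points. The decay in (14) beats the weight ratio $2^{k-j}$. So $2^kU$, $2^kV$ and their gradients differ negligibly from the values used in Section A.3.

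The values used there for $2^kU$ and $2^kV$ lie in $[\frac14,5]$, and their gradients have norm at most $8R$. Near such values, (11) is Lipschitz in these four quantities with a constant polynomial in $d$. Thus w.o.p. the true and auxiliary drifts differ negligibly at time $s$. The same holds for $s<\frac14$, where every code falls under Lemma 4(a).

On $\mathcal B$, the true drift and $u$ are polynomially bounded, and $\mathbb E|Y_s|^4$ is polynomially bounded too. The exceptional events therefore contribute negligibly, and

$$
\mathbb E_{\tilde{\mathbb Q}}\Big[1_{\mathcal B}\int_0^{1/2}|\text{true drift}-\text{auxiliary drift}|^2ds\Big]\to0 .
$$

Apply Girsanov's theorem and Pinsker's inequality with the codes fixed. The total variation distance between the two path laws on $[0,\frac12]$ tends to zero, on average over codes in $\mathcal B$.

Let $f(s,y)$ be the posterior probability of codes $1,\dots,N$. At $s=s_N=\frac12$, the argument for (14) gives, w.o.p. under $\tilde{\mathbb Q}$,

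$$
f\le\sum_{j\le N}2^{N-j}Z_j/Z_{N+1}\le e^{-\kappa d^{3\delta}}. \tag{15}
$$

By Markov's inequality, outside a set of codes of vanishing probability, the true guided process satisfies (15) with probability tending to one. Fix such codes in $\mathcal B$.

**After time $\frac12$.** The difference $h_{N+1}-h$ is the posterior mean of a function that lies in $[0,\frac12]$ and vanishes on code $N+1$. Hence $|\nabla h|\le Rf$ and $|b|\le4Rf$.

Also $|\nabla f|\le2Rf$ and $w\le\omega(2R)^\alpha$. By (2), the drift of $f$ is at most $d^{C}f^2$. So $e^{-s}f$ is a supermartingale until $f$ reaches $d^{-C}$. By (15) and the maximal inequality, with probability tending to one $f$ never reaches that level. Therefore $f(1,Y_1)\to0$ in probability.

**Conclusion.** Take $\mathcal A_d=\{f(1,\cdot)\le\frac12\}$. Then $Q(\mathcal A_d)\to1$. Under the unconditional data law, $1-f(1,X)$ has mean $2^{-N}$, so $P_+(\mathcal A_d)\le2^{2-N}$. This proves Theorem 2(a).

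Conditioning on the label $+$ multiplies posterior probabilities by at most $3$. Hence $q(\text{code }N+1)\to1$, while $p(\text{code }N+1)\le2^{1-N}$. By (7), $D\ge(1-o(1))N\log2$. This proves the lower bound in Theorem 1(2). $\square$

### A.5 Separable classes

Draw two further codes, indexed by $\pm$, with threshold $\frac34$. Append to $M$ a second block of $d$ coordinates, drawn uniformly from the code indexed by $\ell$. The dimension is now $2d$. Odd dimensions are obtained by adding a zero coordinate to the centres, which does not affect the guidance.

Include the new codes in $\mathcal B$. On that event the centres have norm at most $\sqrt{2d}$. Distinct centres are at distance at least $\sqrt d/4\ge\sqrt{2d+1}/6$.

**The classes are separable.** Given $\ell=+$, and averaging over the codes, the second block $X^{(2)}$ has law $\mathcal N(0,\frac54I)$ and is independent of code $-$. It is typical at time $1$ w.o.p. Lemma 4(b) then gives $Z_-(1,X^{(2)})\le e^{-\kappa R}$ w.o.p.

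Given the codes, $Z_+(1,\cdot)$ is the density of $X^{(2)}$ with respect to $\mathcal N(0,\frac54I)$. So $Z_+(1,X^{(2)})\ge1/d$ with probability at least $1-1/d$.

By symmetry, the test $Z_+>Z_-$ has vanishing error under both labels. Thus $\mathrm{TV}(P_+,P_-)\to1$ in probability over the codes.

**The collapse persists.** In (11), $V$ becomes $VZ_+$ and $U$ becomes $VZ_++(U-V)Z_-$. Give the auxiliary process an independent second block with $u=0$. That block is typical w.o.p. By Lemma 4(a), $Z_\pm-1$ and $\nabla Z_\pm$ are w.o.p. negligible at each $s\le\frac12$. The comparison in Section A.4 and the bound (15) therefore hold as before, with $f$ computed from the first block alone.

After time $\frac12$, let $\bar m$ and $\bar m_\pm$ be the posterior means of the first-block centre, computed from the first block alone, without and with the label. The class posterior from that block lies in $[\frac14,\frac34]$ and has gradient of norm at most $Rf$. Hence $|\bar m_\pm-\bar m|\le4Rf$.

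The blocks are independent given the label, so the first-block drift is

$$\bar m_++w(1-h)(\bar m_+-\bar m_-).$$

This differs from $\bar m$ by at most $d^Cf$. Since $f$ would be a martingale under the drift $\bar m$, its drift is again at most $d^Cf^2$. The rest of the proof of Theorem 2(a) is unchanged. $\square$

## B Negative exponents

Put $\beta=-\alpha\in(0,1)$ and

$$
n=\lfloor\tfrac12\log_2d\rfloor-1,\qquad a_k=2^k,\qquad\varepsilon=n^{-1/(2-\beta)}.
$$

Then $n\varepsilon^{2-\beta}=1$ and $n\varepsilon^2=n^{-\beta/(2-\beta)}\to0$.

**The mixture.** Let the two labels be equally likely. Given $\ell=\pm$, let $\sigma_1,\dots,\sigma_n$ be independent signs with mean $\pm\varepsilon$, and put

$$M=(a_1\sigma_1,\dots,a_n\sigma_n,0,\dots,0).$$

Then $|M|\le R$. Also $\mathrm{KL}(P_+\|P_-)\le Cn\varepsilon^2\to0$, which gives Theorem 2(b).

Write $\theta_k=\tanh(a_ky_k)$, $g_k=a_k(1-\theta_k^2)$, $g=(g_k)_{k\le n}$ and $\Theta=\sum_k\theta_k$. Up to a common factor depending only on $s$,

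$$F_\pm=\prod_k\cosh(a_ky_k)(1\pm\varepsilon\theta_k).$$

It follows that

$$
b_k=(1-h)\frac{2\varepsilon g_k}{1-\varepsilon^2\theta_k^2},\qquad
d\theta_k=g_k\Big(\frac{\varepsilon g_k}{1+\varepsilon\theta_k}+wb_k\Big)ds+g_k\,dB_k .
$$

**The noise is small.** Each $\theta_k$ has non-negative drift. Itô's formula for $(1+\theta_k)^2$ gives $\mathbb E\int_0^1g_k^2\,ds\le3$. By Doob's inequality, the martingale part of $\Theta$ has supremum of order $\sqrt n=o(1/\varepsilon)$ in probability.

**Many scales are active.** We have $|\partial_k\log F_+|\le a_k$. Since $|b|\ge b_k$, we also have

$$0\le wb_k\le\omega s^{-\beta/2}(4\varepsilon a_k)^{1-\beta}.$$

Integrating (1), for $s\le a_k^{-2}$ we get

$$a_k|Y_k(s)|\le1+C\varepsilon^{1-\beta}+a_k|B_k(s)|.$$

The events $\{\sup_{s\le a_k^{-2}}a_k|B_k(s)|\le1\}$ are independent and have the same positive probability. On the $k$-th event, $\sqrt s\,|g|\ge\kappa$ throughout $(a_k^{-2}/4,a_k^{-2}]$. These intervals are disjoint. So with probability tending to one,

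$$
\int_0^1s^{-\beta/2}|g|^{2-\beta}ds=\int_0^1(\sqrt s\,|g|)^{2-\beta}\frac{ds}s\ge\kappa n. \tag{16}
$$

**The output is displaced.** If $\Theta$ reaches $1/\varepsilon$, its non-negative drift and small noise keep it above $(1-o(1))/\varepsilon$.

If it does not, then at all times

$$\log\frac h{1-h}\le2\varepsilon\Theta+Cn\varepsilon^3\le3 .$$

In that case $b\cdot g\ge\kappa\varepsilon|g|^2$ and $|b|\le4\varepsilon|g|$. The drift of $\Theta$ is then at least

$$w\,b\cdot g\ge\kappa\,\varepsilon^{1-\beta}s^{-\beta/2}|g|^{2-\beta}.$$

By (16), its integral is at least $\kappa n\varepsilon^{1-\beta}=\kappa/\varepsilon$.

Combining the two cases, there is $\kappa_0>0$ such that $\mathcal A_d=\{\Theta\ge\kappa_0/\varepsilon\}$ satisfies $Q(\mathcal A_d)\to1$.

**Conclusion.** We have

$$\mathbb E[\sigma_k\mid X,+]=\frac{\theta_k+\varepsilon}{1+\varepsilon\theta_k}\ge\theta_k .$$

So under $P_+$ the $\theta_k$ are independent, lie in $[-1,1]$, and have mean at most $\varepsilon$. Since $n\varepsilon=o(1/\varepsilon)$, Hoeffding's inequality gives

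$$
P_+(\mathcal A_d)\le e^{-\kappa/(n\varepsilon^2)}=\exp\big(-\kappa n^{\beta/(2-\beta)}\big).
$$

This proves Theorem 2(a).

Finally, let $E$ be the set of centres with $\sum_k\sigma_k\ge\kappa_0/(2\varepsilon)$. Hoeffding's inequality gives a bound of the same form for $p(E)$.

Given $X\in\mathcal A_d$ and $\ell=+$, the signs are independent. Their sum has mean at least $\kappa_0/\varepsilon$ and variance at most $n$. Chebyshev's inequality gives $q(E)\to1$, and (7) proves the lower bound in Theorem 1(3). $\square$
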